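# Dykstra's Algorithm with Bregman Projections: Fair Controls, Curved Zones and Facial Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

We strengthen the convergence theorem of Bregman, Censor and Reich for Dykstra's algorithm with Bregman projections in $R^n$. Under their constraint qualification, bounded iterates converge to the solution for every control that uses each set infinitely often, provided the subdifferential of the objective stays strictly monotone up to the boundary of its domain. This covers their functions, as well as nonsmooth functions and functions on products of strictly convex domains. For almost cyclic controls and separable objectives of entropy type, we prove convergence under one qualification that is weaker than both theirs and that of Bauschke and Lewis. For the von Neumann entropy, where all feasible matrices may be singular, we prove convergence under almost cyclic control when all the sets but one satisfy a transversality condition. Two exceptional sets cannot be allowed.

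*Keywords:* Bregman projection, Dykstra's algorithm, free steering, constraint qualification

*Mathematics Subject Classification:* 90C25, 47N10, 65K05

## 1. Introduction

Dykstra's algorithm [9, 4] computes the projection onto an intersection $C$ of closed convex sets $C_1,\dots,C_m$ by treating one set at a time. Censor and Reich [8] replaced the Euclidean distance in it by the Bregman distance [5]
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
The resulting method is meant to solve the problem
$$\min f(x),\qquad x\in\Omega:=C\cap\operatorname{dom}f. \tag{1.1}$$

Bauschke and Lewis [3] proved convergence for cyclic control when $C$ meets $\operatorname{int}(\operatorname{dom}f)$ and $f$ is a co-finite Legendre function with a continuous positive definite Hessian. The result that follows from Tseng's framework [18] also needs an interior feasible point; see [6, Section 4].

Bregman, Censor and Reich [6, Theorem 3.1] allow $\Omega$ to lie in the boundary of $\operatorname{dom}f$. Their theorem has three restrictions.

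1. The control is almost cyclic.
2. The relative interior of each non-polyhedral $C_i$ meets $\Omega$.
3. The objective is a Legendre function and a Bregman function. In particular, it is continuous and strictly convex on a closed domain, the sets $\{x\mid D_f(y,x)\le c\}$ are bounded, and
$$z^t\to z\quad\Longrightarrow\quad D_f(z,z^t)\to0. \tag{1.2}$$

Condition (1.2) is severe. Pauwels [16] showed that a continuous Legendre function on a compact domain satisfies it only if the domain is a polytope. It also fails for the von Neumann entropy [2, Example 7.29].

More is known in special cases. For linear constraints, Kiwiel [14] allows an arbitrary order of relaxation and nonsmooth generalized Bregman functions. Tseng and Bertsekas [19] treat linear constraints in essentially cyclic order by means of an upper semicontinuity property of directional derivatives. Ji [13] studies matrix divergences with linear equations. Hundal and Deutsch [12] consider non-cyclic orders for orthogonal projections. For the Kullback–Leibler distance between probability distributions, Dykstra [10] proved convergence under a condition on the iterates, which Winkler [21] states to be superfluous. We do not use that statement.

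We relax each of the three restrictions for general convex sets.

Theorem 3.1 keeps the second restriction and removes the first: each index need only be used infinitely often. It replaces the third by a monotonicity condition, together with a boundedness condition at one feasible point. Differentiability, continuity, closedness of the domain and (1.2) are not required.

Theorem 3.2 keeps almost cyclic control and assumes that $f$ has curvature properties like those of the entropy. Its first part, for polyhedral domains, uses a qualification that is implied by each of the incomparable qualifications of [3] and [6]. Its second part uses a transversality condition. It contains the convergence theorem of [3] and also applies to the von Neumann entropy with a singular feasible set.

Section 2 gives the hypotheses, the algorithm and the basic estimates. The two theorems are proved in Section 3. Section 4 compares them with earlier results and shows that several hypotheses cannot be deleted.

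We follow the notation of Rockafellar [17]. In addition, $\operatorname{par}S$ is the subspace parallel to the affine hull of $S$, and $N_S(x)$ is the normal cone to $S$ at $x$. A *Legendre* function is a proper closed convex function that is essentially smooth and essentially strictly convex. It has subgradients only in the interior of its domain, which is called its *zone*.

## 2. The algorithm and preliminary results

The following assumptions hold throughout.

- The function $f$ is proper, closed and convex on $R^n$, and attains its minimum at a point $x^0$.
- It is essentially strictly convex; that is, distinct points have no common subgradient [17, Section 26].
- The sets $C_i$, $i\in I=\{1,\dots,m\}$, are closed and convex, each of them meets $\operatorname{int}(\operatorname{dom}f)$, and $\Omega\neq\emptyset$.

Put
$$\Delta(y,\theta)=f(y)+f^*(\theta)-\langle\theta,y\rangle\ge0 .$$
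If $\theta\in\partial f(x)$, then $\Delta(y,\theta)=f(y)-f(x)-\langle\theta,y-x\rangle$, which is $D_f(y,x)$ in the smooth case. As a function of $y$ it then vanishes only at $x$, so its level sets are bounded [17, Corollary 8.7.1]. The case $\theta=0$ shows that (1.1) has a solution. We also have
$$\langle\xi-\eta,z-w\rangle=\Delta(z,\eta)+\Delta(w,\xi)>0\quad\text{if }\xi\in\partial f(z),\ \eta\in\partial f(w),\ z\ne w. \tag{2.1}$$

Fix $\bar y\in\operatorname{ri}\Omega$. The smallest face of $C_i$ containing $\Omega$ has $\bar y$ in its relative interior [17, Section 18]. Let $L_i$ be the subspace parallel to this face. Define $L_0$ in the same way from $\operatorname{dom}f$. We consider four constraint qualifications.

**Q0** $L_0=R^n$.

**Q1** $L_i=\operatorname{par}C_i$ for every non-polyhedral $C_i$.

**Q2** $L_i+L_0\supseteq\operatorname{par}C_i$ for every non-polyhedral $C_i$.

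**Q3** $L_i+L_0=R^n$ for all $i\in I$, with at most one exception.

Condition **Q0** says that $\Omega$ meets $\operatorname{int}(\operatorname{dom}f)$, as in [3]. Condition **Q1** says that $\Omega$ meets the relative interior of each non-polyhedral set. By averaging, this is equivalent to the qualification of [6]. Each of **Q0** and **Q1** implies **Q2**, and **Q0** implies **Q3**.

Next come the conditions on $f$. The first two refer to a point $y\in\operatorname{dom}f$.

**A1** For every $c$, the set of points $x$ having a subgradient $\theta$ with $\Delta(y,\theta)\le c$ is bounded.

**A2** If $\xi^t\in\partial f(z^t)$, $\eta^t\in\partial f(w^t)$, $z^t\to z$, $w^t\to w\ne z$, and the sequences $\Delta(y,\xi^t)$ and $\Delta(y,\eta^t)$ are bounded, then
$$\liminf_{t\to\infty}\ \langle\xi^t-\eta^t,z-w\rangle>0 .$$

We say that **A2** holds *globally* if it holds without the boundedness proviso. It asks that (2.1) survive at the boundary, where subgradients may be unbounded. It is in the spirit of the semicontinuity property used in [19].

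**A3** The function $f$ is Legendre, and for every $c>0$ the set
$$H=\{x\in\operatorname{int}(\operatorname{dom}f)\mid D_f(\bar y,x)\le c\}$$
is bounded. Moreover, there are $\kappa>0$ and linear maps $T(y,x)$ from $R^n$ into a Euclidean space, Lipschitz in $(y,x)\in\bar H\times\bar H$, such that
$$D_f(y,x)\ge\kappa\min\{1,\|y-x\|^2\}\qquad(x\in H,\ y\in\operatorname{dom}f), \tag{2.2}$$
$$\|T(y,x)(\nabla f(y)-\nabla f(x))\|\le\|y-x\|\qquad(x,y\in H), \tag{2.3}$$
$$\ker T(z,z)\subseteq L_0^\perp\qquad(z\in\bar H). \tag{2.4}$$

Thus **A3** requires $\nabla f$ to be Lipschitz only along the face that contains $\Omega$. Adding a linear function to $f$ does not affect **A1**–**A3**. The next two propositions supply examples.

**Proposition 2.1.** *Condition* **A2** *holds at every $y\in\operatorname{int}(\operatorname{dom}f)$. It holds globally in each of the following cases.*

(a) *The function $f$ is strictly convex on a closed domain, and either this domain is a polyhedron, or $f$ is Legendre and satisfies* (1.2).

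(b) *The boundary of $\operatorname{dom}f$ contains no segment.*

(c) *$f(x)=\sum_jf_j(A_jx+b_j)$, where the proper closed convex functions $f_j$ satisfy* **A2** *globally, $\bigcap_j\ker A_j=\{0\}$, and some $x$ has $A_jx+b_j\in\operatorname{int}(\operatorname{dom}f_j)$ for all $j$.*

*In particular, it holds globally for every separable $f$.*

**Proof.** If $y$ is an interior point, $\Delta(y,\cdot)$ has bounded level sets. The cluster points of $\xi^t$ and $\eta^t$ are subgradients at $z$ and $w$, so (2.1) applies.

(a) Let $u=(z+w)/2$. We claim that
$$\limsup\,\langle\xi^t,u-z\rangle\le f(u)-f(z).$$
Under (1.2), this follows from
$$\langle\xi^t,u-z\rangle=f(u)-f(z)+\Delta(z,\xi^t)-\Delta(u,\xi^t).$$
If the domain is a polyhedron, it contains $z^t+u-z$ for large $t$, and $f$ is continuous on it [17, Theorem 10.2]. The claim then follows from $\langle\xi^t,u-z\rangle\le f(z^t+u-z)-f(z^t)$.

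The analogous bound holds for $\eta^t$. Hence the lower limit in **A2** is at least $2(f(z)+f(w)-2f(u))>0$.

(b) Put $d=(w-z)/3$. The points $z+d$ and $w-d$ are interior. For large $t$ choose $\tilde\xi^t\in\partial f(z^t+d)$ and $\tilde\eta^t\in\partial f(w^t-d)$. These sequences are bounded, and monotonicity gives
$$\langle\xi^t-\eta^t,z-w\rangle\ge\langle\tilde\xi^t-\tilde\eta^t,z-w\rangle .$$
By (2.1) at $z+d$ and $w-d$, every cluster value of the right side is positive.

(c) By [17, Theorems 23.8 and 23.9], the expression in **A2** has the form $\sum_j\langle\xi^t_j-\eta^t_j,A_j(z-w)\rangle$, with subgradients $\xi^t_j,\eta^t_j$ of $f_j$. The terms with $A_jz=A_jw$ vanish. Each other term has a positive lower limit, and there is at least one such term.

Finally, (b) always applies in dimension one, so (c) covers separable functions. □

Call a continuous function $g$ on $[0,\infty)$ *of entropy type* if

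- it is $C^2$ on $(0,\infty)$ and $g'(0+)=-\infty$;
- $\inf_{(0,r]}g''>0$ for every $r>0$;
- $D_g(s,t)\to\infty$ as $t\to\infty$, for every $s\ge0$.

Note that $D_g(s,t)\to\infty$ also as $t\to0$, if $s>0$. The functions $t\ln t-t$ and $at-t^p/p$, $0<p<1$, of [6, Examples 2.2 and 2.3] are of entropy type. For both, $t^2g''(t)$ is bounded near $0$.

**Proposition 2.2.** *Condition* **A3** *holds in each of the following cases, with a constant map $T$ in* (a) *and* (b).

(a) *The function $f$ is Legendre and co-finite, has a continuous positive definite Hessian on its zone, and* **Q0** *holds.*

(b) *$f(x)=\sum_jg(x_j)$ on $R^n_+$, with $g$ of entropy type.*

(c) *$f(X)=\operatorname{tr}g(X)$ on the cone of positive semidefinite symmetric matrices, with $g$ of entropy type and $t^2g''(t)$ bounded near $0$.*

**Proof.** (a) The set $H$ is the image under $\nabla f^*$ of a compact level set of $\Delta(\bar y,\cdot)$. It is therefore a compact subset of the zone. Bounds on the Hessian near $H$, together with convexity of $D_f(\cdot,x)$, give (2.2). For $T$ take a small multiple of the identity.

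(b) On $H$ all coordinates are bounded, and those with $\bar y_j>0$ are bounded away from zero. The lower bound on $g''$ gives (2.2) for $\|y-x\|\le1$, and convexity gives it for the other $y$. For $T$ take a small multiple of the orthogonal projector onto $L_0=\operatorname{span}\{e_j\mid\bar y_j>0\}$.

(c) We use the trace inner product. The function $f$ is Legendre, with $\nabla f(X)=g'(X)$; see [15]. Let $X$ and $Y$ have orthonormal eigenpairs $(\lambda_j,u_j)$ and $(\mu_l,v_l)$. The numbers $w_{jl}=\langle u_j,v_l\rangle^2$ form a doubly stochastic matrix, and
$$D_f(Y,X)=\sum w_{jl}D_g(\mu_l,\lambda_j),\qquad\|Y-X\|^2=\sum w_{jl}(\mu_l-\lambda_j)^2,$$
$$\|Y(g'(Y)-g'(X))X\|^2=\sum w_{jl}\,\mu_l^2\lambda_j^2\,(g'(\mu_l)-g'(\lambda_j))^2 .$$

First take $Y=\bar y$ and $X\in H$. Then $\min_lD_g(\mu_l,\lambda_j)\le c$ for every $j$, so $H$ is bounded. Also, if $\lambda_j\to0$ along a sequence in $H$, then $w_{jl}\to0$ whenever $\mu_l>0$. Hence $\ker Z\subseteq\ker\bar y$ for every $Z\in\bar H$.

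Let $r$ bound the eigenvalues of all matrices within distance $1$ of $H$. Choose $\kappa$ such that $2\kappa\le g''(t)\le1/(\kappa t^2)$ on $(0,r]$. On that interval,
$$D_g(\mu,\lambda)\ge\kappa(\mu-\lambda)^2,\qquad \kappa\,\mu\lambda\,|g'(\mu)-g'(\lambda)|\le|\mu-\lambda| ,$$
and the first inequality extends to $\mu=0$. This yields (2.2) as in (b), and (2.3) with $T(Y,X)A=\kappa\,YAX$.

Let $P$ be the orthogonal projector onto the range of $\bar y$. Then $L_0^\perp=\{A\mid PAP=0\}$. For $Z\in\bar H$, the equation $ZAZ=0$ implies $PAP=0$. This is (2.4). □

**Algorithm 2.3.**

1. **Initialization.** Start at $x^0$, with $\theta^0=0$, $a_i^0=0$ and $\alpha_i^0=0$ for $i\in I$.

2. **Iterative step.** Select $i=i_k\in I$. Let $x^{k+1}$ minimize $f(x)-\langle\theta^k+a_i^k,x\rangle$ over $C_i$. Choose $\theta^{k+1}\in\partial f(x^{k+1})$ such that
$$a_i^{k+1}:=a_i^k+\theta^k-\theta^{k+1}\in N_{C_i}(x^{k+1}), \tag{2.5}$$
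and put $\alpha_i^{k+1}=\langle a_i^{k+1},x^{k+1}\rangle$. Leave the other pairs $(a_j,\alpha_j)$ unchanged.

3. **Control.** The sequence $\{i_k\}$ is *fair* if every index occurs infinitely often. It is *almost cyclic* if, for some $\tau$, every index occurs among any $\tau$ consecutive terms.

For Legendre $f$ we have $\theta^k=\nabla f(x^k)$, and the iteration is that of [6, Algorithm 2.4].

Define the slacks and the dual values by
$$s_i^k(y)=\alpha_i^k-\langle a_i^k,y\rangle,\qquad\varphi_k=f(x^k)-\sum_is_i^k(x^k).$$
Once the index $i$ has been used, let $x_i^k$ be the last of $x^1,\dots,x^k$ produced by a step with that index. Then $x_i^k\in C_i$, and induction gives
$$\theta^k=-\sum_ia_i^k,\qquad s_i^k(y)=\langle a_i^k,x_i^k-y\rangle,\qquad s_i^k\ge0\ \text{ on }C_i. \tag{2.6}$$

The next two lemmas adapt arguments of [6].

**Lemma 2.4.** *Algorithm 2.3 is well defined.*

**Proof.** Up to a constant, the function minimized at step $k$ is $\Delta(\cdot,\theta^k)+s_i^k$. It is closed, and on $C_i$ it dominates $\Delta(\cdot,\theta^k)$, whose level sets are bounded. So a minimizer exists. Since $C_i$ meets $\operatorname{int}(\operatorname{dom}f)$, the sum rule [17, Theorem 23.8] provides $\theta^{k+1}$ satisfying (2.5). □

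**Lemma 2.5.** *For any control, the following hold.*

(i) *The sequence $\{\varphi_k\}$ is nondecreasing, and $\sum_k\Delta(x^{k+1},\theta^k)<\infty$.*

(ii) *For $y\in\Omega$, the numbers $\Delta(y,\theta^k)$ and $s_i^k(y)$ lie in $[0,f(y)-\varphi_k]$. In particular, they are bounded.*

(iii) *There is $\gamma$ such that $|\langle a_i^k,u\rangle|\le\gamma\|u\|$ for all $k$, $i\in I$ and $u\in L_i$.*

**Proof.** By (2.6), every $y\in\operatorname{dom}f$ satisfies
$$f(y)-\varphi_k=\Delta(y,\theta^k)+\sum_is_i^k(y). \tag{2.7}$$
Apply this with $y=x^{k+1}$ at times $k$ and $k+1$. Subtraction gives
$$\varphi_{k+1}-\varphi_k=\Delta(x^{k+1},\theta^k)+s_{i_k}^k(x^{k+1})\ge\Delta(x^{k+1},\theta^k).$$
For $y\in\Omega$, all terms on the right of (2.7) are nonnegative. This proves (i) and (ii).

There is $\varepsilon>0$ such that $\bar y+u\in C_i$ whenever $u\in L_i$ and $\|u\|\le\varepsilon$. For these $u$ we have $\langle a_i^k,u\rangle\le s_i^k(\bar y)$, so (iii) follows from (ii). □

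The last lemma is a form of the Brøndsted–Rockafellar lemma [7].

**Lemma 2.6.** *If $\Delta(u,\theta)\le\varepsilon$, there are $w$ and $\eta\in\partial f(w)$ such that $\|w-u\|=\|\eta-\theta\|\le\sqrt\varepsilon$ and*
$$\Delta(y,\eta)\le\Delta(y,\theta)+\sqrt\varepsilon\,\|y-w\|\qquad(y\in\operatorname{dom}f).$$

**Proof.** Let $w$ minimize $f(x)-\langle\theta,x\rangle+\frac12\|x-u\|^2$. Then $\eta=\theta+u-w$ belongs to $\partial f(w)$, and
$$\varepsilon\ge\Delta(u,\theta)-\Delta(w,\theta)\ge\langle\eta-\theta,u-w\rangle=\|u-w\|^2 .$$
Since $w\in\partial f^*(\eta)$, we also have $\Delta(y,\eta)-\Delta(y,\theta)\le\langle\eta-\theta,w-y\rangle$. □

## 3. Convergence

**Theorem 3.1.** *Suppose that* **Q1** *holds, that* **A2** *holds at some point of $\Omega$, and that the control is fair. Then either $\|x^k\|\to\infty$, or* (1.1) *has a unique solution and $\{x^k\}$ converges to it. If* **A1** *holds at some point of $\Omega$, the second alternative occurs.*

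**Proof.** Under **A1** the iterates are bounded by Lemma 2.5(ii). So it suffices to prove the alternative. Let **A2** hold at $y\in\Omega$, and recall that $\Delta(y,\theta^k)$ is bounded. The proof has five steps.

**Step 1.** *If $x_i^{k_t}\to z$, then $z\in C_i$ and $s_i^{k_t}(z)\to0$.*

The set $C_i$ is closed, so $z\in C_i$. If $C_i$ is not polyhedral, then **Q1** and Lemma 2.5(iii) give $s_i^k(z)\le\gamma\|x_i^k-z\|$.

If $C_i$ is polyhedral, the set $\{x\in C_i\mid s_i^k(x)=0\}$ is a face containing $x_i^k$. There are finitely many faces, and those that miss $z$ are at a positive distance from it. Hence $s_i^{k_t}(z)=0$ for large $t$.

**Step 2.** *If $k_t\to\infty$ and $\{x^{k_t}\}$ is bounded, then $x^{k_t+1}-x^{k_t}\to0$.*

Suppose instead that $\|x^{k_t+1}-x^{k_t}\|\ge\rho>0$ along a subsequence. Let $u^t$ be the point of the segment $[x^{k_t},x^{k_t+1}]$ at distance $\rho$ from $x^{k_t}$. We may assume that $x^{k_t}\to z$ and $u^t\to w\ne z$. By convexity and Lemma 2.5(i),
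$$\Delta(u^t,\theta^{k_t})\le\Delta(x^{k_t+1},\theta^{k_t})\to0 .$$
Lemma 2.6 gives $w^t\to w$ and $\eta^t\in\partial f(w^t)$ such that $\eta^t-\theta^{k_t}\to0$ and $\Delta(y,\eta^t)$ is bounded. This contradicts **A2**.

**Step 3.** Let $J\subseteq I$. Call integer intervals $[k_t,l_t]$ *bounded $J$-runs* if

- $k_t\to\infty$;
- $i_k\in J$ for $k_t\le k<l_t$;
- all the sets $\{x^k\mid k_t\le k\le l_t\}$ lie in one bounded set.

*For bounded $J$-runs, the diameters of these sets tend to zero.*

We use induction on $|J|$, a device familiar from the theory of random products [1]. The case $J=\emptyset$ is trivial. Suppose the assertion holds for all proper subsets of $J$ but fails for $J$. After shortening the intervals and passing to a subsequence, we have
$$x^{k_t}\to z,\qquad x^{l_t}\to w\ne z .$$
By the induction hypothesis, the $t$-th run uses every index of $J$ when $t$ is large.

Let $p_t\le l_t$ be the least integer for which $\{i_k\mid k_t\le k<p_t\}=J$. The run $[k_t,p_t-1]$ omits an index of $J$, which we may take to be independent of $t$. By the induction hypothesis and Step 2, the iterates with $k_t\le k\le p_t$ tend uniformly to $z$. Thus $x^{p_t}\to z$, and $x_i^{p_t}\to z$ for every $i\in J$.

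The same argument applies to the shortest final part of the run that uses all of $J$. It gives $x_i^{l_t}\to w$ for every $i\in J$.

By Step 1, both $z$ and $w$ belong to $C_i$ for every $i\in J$. The vectors $a_i$ with $i\notin J$ do not change during the run. Therefore (2.6) and Step 1 give
$$\begin{aligned}\langle\theta^{p_t}-\theta^{l_t},z-w\rangle&=\sum_{i\in J}\big(s_i^{p_t}(z)-s_i^{p_t}(w)+s_i^{l_t}(w)-s_i^{l_t}(z)\big)\\&\le\sum_{i\in J}\big(s_i^{p_t}(z)+s_i^{l_t}(w)\big)\longrightarrow0 .\end{aligned}$$
This contradicts **A2**.

**Step 4.** *Unless $\|x^k\|\to\infty$, the sequence $\{x^k\}$ converges to a point of $C$.*

Let $x^{k_t}\to z$. Suppose that $\|x^k-z\|>\rho>0$ for infinitely many $k$, and let $l_t$ be the first such $k$ after $k_t$. By Step 2 the points $x^{l_t}$ are bounded. So the intervals $[k_t,l_t]$ are bounded $I$-runs, and they violate Step 3.

Hence $x^k\to z$. By fairness, $x_i^k\to z$ for every $i$. Step 1 now shows that $z\in C$ and that $s_i^k(z)\to0$ for every $i$.

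**Step 5.** *The limit $z$ equals every solution $\hat x$ of* (1.1).

By (2.6),
$$\langle\theta^k,z-\hat x\rangle=\sum_i\big(s_i^k(z)-s_i^k(\hat x)\big)\le\sum_is_i^k(z)\longrightarrow0 . \tag{3.1}$$

The compact set $S=\operatorname{conv}\{\hat x,z,y\}$ lies in $C$, so $f\ge f(\hat x)$ on $S$. For $\varepsilon>0$, separate $S\times\{f(\hat x)-\varepsilon\}$ strictly from the epigraph of $f$. The separating hyperplane is not vertical, because $\hat x\in S\cap\operatorname{dom}f$. We obtain an affine function $\ell\le f$ with $\ell\ge f(\hat x)-\varepsilon$ on $S$. Its gradient $\theta$ satisfies $\Delta(\cdot,\theta)\le f-\ell$. Hence
$$\Delta(\hat x,\theta)\le\varepsilon,\qquad\Delta(y,\theta)\le f(y)-f(\hat x)+\varepsilon,\qquad\langle\theta,z-\hat x\rangle\ge-\varepsilon .$$

Take $\varepsilon=1/k$ and apply Lemma 2.6 with $u=\hat x$. This gives $w^k\to\hat x$ and $\eta^k\in\partial f(w^k)$ such that $\Delta(y,\eta^k)$ is bounded and $\liminf\langle\eta^k,z-\hat x\rangle\ge0$. Together with (3.1), this yields
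$$\limsup\,\langle\theta^k-\eta^k,z-\hat x\rangle\le0.$$
By **A2**, $z=\hat x$. □

The second theorem does not assume **Q1**.

**Theorem 3.2.** *Suppose that* **A3** *holds and that the control is almost cyclic. Assume one of the following.*

(i) *Condition* **Q2** *holds, $\operatorname{dom}f$ is a polyhedron, and the maps $T$ in* **A3** *can be chosen constant.*

(ii) *Condition* **Q3** *holds.*

*Then* (1.1) *has a unique solution $\hat x$, and*
$$x^k\to\hat x,\qquad D_f(\hat x,x^k)\to0,\qquad\varphi_k\to f(\hat x).$$

**Proof.** Let $\hat x$ be any solution. By Lemma 2.5, $D_f(\hat x,x^k)\le f(\hat x)-\varphi_k$, and all iterates lie in one of the sets $H$ of **A3**. In view of (2.2), it suffices to prove that
$$\lim\varphi_k\ge f(\hat x). \tag{3.2}$$
In case (ii), number the sets so that the exceptional index, if there is one, is $m$.

**Step 1.** We select a subsequence, following the idea of Boyle and Dykstra [4]. Put
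$$\delta_k=\|x^{k+1}-x^k\|,\qquad \epsilon_k=\delta_{k-\tau}+\dots+\delta_{k-1}.$$
By (2.2) and Lemma 2.5(i), both sequences are square summable. Hence
$$\delta_0+\dots+\delta_k=O(\sqrt k). \tag{3.3}$$
Almost cyclicity gives $\|x_i^k-x^k\|\le\epsilon_k$ for all $i$ and all $k\ge\tau$.

The sum of $1/k$ over those $k$ with $i_{k-1}=m$ diverges. So there is an infinite set $K$ of such $k$ along which
$$\sqrt k\,\epsilon_k\to0,\qquad x^k\to z .$$
Along $K$ we also have $x_i^k\to z$ for every $i$. Thus $z\in C$ and $f(z)\ge f(\hat x)$.

**Step 2.** We prove (3.2) in case (i). By (2.5), (2.3) and (3.3), $\|Ta_i^k\|=O(\sqrt k)$. By (2.4), the range of $T^*$ contains $L_0$. Hence $\langle a_i^k,u\rangle=O(\sqrt k)$ for each $u\in L_0$. Lemma 2.5(iii) and **Q2** now give a constant $\gamma'$ such that, for every non-polyhedral $C_i$,
$$|\langle a_i^k,u\rangle|\le\gamma'\sqrt k\,\|u\|\qquad(u\in\operatorname{par}C_i). \tag{3.4}$$

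For non-polyhedral $C_i$, let $E_i$ be its affine hull. For polyhedral $C_i$, let $E_i$ be the face $\{x\in C_i\mid s_i^k(x)=0\}$. After thinning $K$, this face does not depend on $k\in K$. In both cases $E_i$ contains $x_i^k$, and hence $z$.

Consider the following finite system of linear inequalities in $p$:
$$p\in\bigcap_iE_i,\qquad p\in\operatorname{dom}f,\qquad 2x^k-p\in\operatorname{dom}f. \tag{3.5}$$
The point $z$ solves it for large $k\in K$. Indeed, a constraint of $\operatorname{dom}f$ that is active at $z$ holds at $2x^k-z$ because it holds at $x^k$. The other constraints hold there because $2x^k-z\to z$.

The residual of (3.5) at $p=x^k$ is $O(\epsilon_k)$, and only the right-hand sides depend on $k$. Hoffman's theorem [11] bounds the distance to the solution set of a solvable linear system by a multiple of the residual. The multiple depends only on the coefficient matrix. So (3.5) has a solution $p^k$ with $\|p^k-x^k\|=O(\epsilon_k)$.

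For polyhedral $C_i$ we have $s_i^k(p^k)=0$. For the other sets, (3.4) gives
$$s_i^k(p^k)=\langle a_i^k,x_i^k-p^k\rangle=O(\sqrt k\,\epsilon_k)\to0 .$$
By (2.7) and the subgradient inequality at $2x^k-p^k$,
$$\varphi_k=f(x^k)+\langle\theta^k,p^k-x^k\rangle-\sum_is_i^k(p^k)\ge2f(x^k)-f(2x^k-p^k)-o(1).$$
The function $f$ is continuous on its polyhedral domain [17, Theorem 10.2]. So the right side tends to $f(z)$ along $K$, which proves (3.2).

**Step 3.** In case (ii), we show that $\|a_i^k\|=O(\sqrt k)$ for $i\ne m$.

Fix such an $i$. Put $V=L_i^\perp$ and $T_k=T(x^{k+1},x^k)$. By Lemma 2.5(iii), $\operatorname{dist}(a_i^k,V)\le\gamma$.

By **Q3**, $V\cap L_0^\perp=\{0\}$. So (2.4) makes $T(x,x)$ injective on $V$ for every $x\in\bar H$. Since $\bar H$ is compact and $\delta_k\to0$, there is $\sigma>0$ such that $\|T_kv\|\ge\sigma\|v\|$ for all $v\in V$ and all large $k$.

For these $k$, let $S_k$ be the restriction of $T_k$ to $V$, and define
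$$R_k=(S_k^*S_k)^{-1}S_k^*T_k:R^n\to V .$$
Each $R_k$ is the identity on $V$ and satisfies $\|R_ka\|\le\sigma^{-1}\|T_ka\|$. In particular, the maps $R_k$ are uniformly bounded. Since $T$ is Lipschitz, $\|R_{k+1}-R_k\|=O(\delta_k+\delta_{k+1})$.

Now write
$$R_{k+1}a_i^{k+1}-R_ka_i^k=(R_{k+1}-R_k)a_i^{k+1}+R_k(a_i^{k+1}-a_i^k).$$
The map $R_{k+1}-R_k$ vanishes on $V$. So the first term has norm at most $\gamma\|R_{k+1}-R_k\|$, however large $a_i^{k+1}$ may be. The difference $a_i^{k+1}-a_i^k$ is either $0$ or $\theta^k-\theta^{k+1}$. By (2.3), the second term has norm at most $\delta_k/\sigma$.

Summation and (3.3) give $\|R_ka_i^k\|=O(\sqrt k)$. Finally, $\|a_i^k-R_ka_i^k\|\le(1+\|R_k\|)\gamma$ is bounded.

**Step 4.** We prove (3.2) in case (ii). For $k\in K$ we have $s_m^k(x^k)=0$. For $i\ne m$, Step 3 gives $|s_i^k(x^k)|\le\|a_i^k\|\epsilon_k\to0$ along $K$. Thus $\varphi_k-f(x^k)\to0$ along $K$. By lower semicontinuity, $\lim\varphi_k\ge f(z)\ge f(\hat x)$. □

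**Corollary 3.3.** *Let the control be almost cyclic. The conclusions of Theorem 3.2 hold in each of the following cases, where $f$ is specified up to a linear term.*

(a) *The function $f$ is as in Proposition 2.2*(b)*, for instance the negative Shannon entropy, and* **Q2** *holds.*

(b) *The function $f$ is as in Proposition 2.2*(c)*, for instance $f(X)=\operatorname{tr}(X\ln X-X)$, and* **Q3** *holds. In particular,* **Q3** *holds if all the sets but one are hyperplanes $\langle A_i,X\rangle=\beta_i$ or half-spaces $\langle A_i,X\rangle\le\beta_i$ with $\beta_i\ne0$.*

**Proof.** Only the last sentence needs proof. For such a set, either $L_i$ is the whole space, or $L_i=A_i^\perp$ and $\langle A_i,\bar y\rangle=\beta_i\neq0$. Since $\operatorname{dom}f$ is a cone, $\bar y\in L_0$. In both cases $L_i+L_0$ is the whole space. □

## 4. Connections, comparisons and limitations

Theorem 3.1 contains [6, Theorem 3.1]. Condition D1 of that paper gives **A1**, and Proposition 2.1(a) gives **A2**.

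It also contains the primal convergence result derived from [18] in [6, Section 4]. There $f$ is co-finite and both **Q0** and **Q1** hold. At an interior feasible point, **A2** holds by Proposition 2.1, and **A1** holds because $\partial f^*$ is bounded on bounded sets.

Theorem 3.1 goes beyond these results even for cyclic control. For example, take
$$f(x)=-\sum_j\big(1-\|x_{(j)}\|^2\big)^{1/2}$$
on a product of Euclidean balls of dimension at least two. This function violates (1.2) by [16]. It satisfies **A1** because its domain is bounded, and **A2** by Proposition 2.1(b),(c). So under **Q1** the algorithm converges for every fair control, even when $\Omega$ lies in the boundary of the domain. The same conclusion holds for nonsmooth objectives such as $\frac12\|x\|^2+\|x\|_1$.

By Proposition 2.2(a), Theorem 3.2(ii) contains the convergence theorem of [3]. For separable functions of entropy type, Corollary 3.3(a) covers the qualifications of both [3] and [6]. It also covers problems that satisfy neither. Let $\operatorname{dom}f=R^5_+$ and
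$$C_1=\{x\mid x_4=x_5,\ x_2\ge x_3\ge0,\ (x_1-x_3+x_4)^2\le x_3(x_2-x_3)\},$$
$$C_2=\{x\mid x_2=x_3,\ x_4=2x_5\}.$$
Each set contains positive vectors. The feasible set $\Omega=\{(t,t,t,0,0)\mid t\ge0\}$ misses both the open orthant and $\operatorname{ri}C_1$. Yet $L_0=R^3\times\{0\}^2$ and $(-1,0,0,1,1)\in L_1$, so **Q2** holds.

We finally show that the theorems have limits. The geometry behind the example is the discontinuity of quantum maximum-entropy inference found by Weis and Knauf [20].

**Proposition 4.1.** *Let $f(X)=\operatorname{tr}(X\ln X-X)-\langle\Theta^0,X\rangle$. For suitable $\Theta^0$, the following situations occur under the standing assumptions.*

(i) *For two linear subspaces of the symmetric $5\times5$ matrices, the cyclic algorithm converges to a point that does not solve* (1.1).

(ii) *For six hyperplanes of symmetric $6\times6$ matrices, none passing through the origin, and for some fair control, the iterates do not converge to the solution.*

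**Proof.** Write $E_{jl}$ for the matrix units.

**Step 1.** We define the sets and describe the iteration. Let
$$C_1=\{X\mid X_{12}=X_{13},\ X_{23}=X_{33}+X_{55}\},\qquad C_2=\{X\mid X_{12}=X_{23}=0,\ X_{22}=X_{55}\}.$$
The identity matrix lies in $C_2$. Adding $4E_{22}+2(E_{23}+E_{32})$ to it gives a positive definite element of $C_1$.

On $\Omega$ we have $X_{33}+X_{55}=0$. So $\Omega$ consists of the positive semidefinite matrices supported on the indices $1$ and $4$.

The affine space $\mathcal A$ of matrices
$$\Theta(\alpha,\beta,b,M,W)=\begin{pmatrix}0&\alpha&b\\ \alpha&-W&\beta\\ b&\beta&-M\end{pmatrix}\oplus\begin{pmatrix}0&1\\1&W-M\end{pmatrix}$$
is parallel to $C_1^\perp+C_2^\perp$. Any $\Theta^0\in\mathcal A$ is orthogonal to $\Omega$, so the solution of (1.1) is $\hat X=E_{11}+E_{44}$.

A step with index $i$ produces $X^{k+1}\in C_i$ with $\ln X^{k+1}-\ln X^k\in C_i^\perp$. Hence $\ln X^{k+1}=\Pi_i\ln X^k$, where $\Pi_i\Theta$ minimizes $\operatorname{tr}\exp$ over $\Theta+C_i^\perp$. The Hessian of $\operatorname{tr}\exp$ is positive definite, so $\Pi_i$ is continuous by the implicit function theorem.

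**Step 2.** We compute $\Pi_2$. Put
$$\psi(N)=\operatorname{tr}\exp\begin{pmatrix}0&1\\1&-N\end{pmatrix}=e^r+e^{-N-r},\qquad r=\tfrac12\big(\sqrt{N^2+4}-N\big).$$
The lower right entry of this exponential is $-\psi'(N)$. The function $\psi$ is convex, strictly decreasing and greater than $1$. As $N\to\infty$,
$$\psi(N)-1\sim N^{-1},\qquad-\psi'(N)\sim N^{-2}.$$

Let $W(M)$ be the unique root of $e^{-W}=-\psi'(M-W)$. Then
$$\Pi_2\Theta(\alpha,\beta,b,M,W)=\Theta(0,0,b,M,W(M)).$$
For large $M$ we have $\frac74\ln M\le W(M)\le3\ln M$.

**Step 3.** Let $\lambda=\lambda(b,M)$ be the largest eigenvalue of the principal submatrix of $\Theta$ with indices $1$ and $3$. Thus $\lambda(\lambda+M)=b^2$.

Suppose that $1\le\lambda\le3$ and that $M$ is large. Let $M'$ and $\lambda'$ be the values after $\Pi_1\Pi_2$ is applied. We claim that, with an absolute implied constant,
$$M'\ge M+3\sqrt M,\qquad|\lambda'-\lambda|=O(M^{-1}\ln M). \tag{4.1}$$

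Put $W=W(M)$ and $N=M-W$. The map $\Pi_1$ minimizes $\operatorname{tr}\exp B(\alpha,\beta)+\psi(N+2\beta)$ over $(\alpha,\beta)$, where
$$B(\alpha,\beta)=\begin{pmatrix}0&\alpha&b-\alpha\\ \alpha&-W&\beta\\ b-\alpha&\beta&-M-2\beta\end{pmatrix}.$$

Let $\mu>0$ solve $\mu(M+W+2\mu)=b^2$. Put $\zeta=\mu/b$ and $v=(1,\zeta,\zeta)$. Then $\mu\le\lambda$ and $\zeta^2\le3/M$. The identity $M(\lambda-\mu)=\mu(W+2\mu)-\lambda^2$ shows that $\lambda-\mu=O(M^{-1}\ln M)$.

Direct calculation gives $\langle v,Bv\rangle=\mu\|v\|^2$ for all $\alpha$ and $\beta$. It also gives $Bv=\mu v$ when $\alpha=(\mu+W-\beta)\zeta$.

Make this choice of $\alpha$, with $\beta=2\sqrt M$. The lower right $2\times2$ block of $B$ then has both eigenvalues at most $5-W<0$. By interlacing, so do the two eigenvalues of $B$ other than $\mu$. The minimal value is therefore at most
$$e^\mu+2e^{5-W}+\psi(N+4\sqrt M)<e^\mu+\psi(N+3\sqrt M).$$
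The strict inequality holds because $e^{-W}\le M^{-7/4}$, while the two values of $\psi$ differ by $(1+o(1))M^{-3/2}$.

Now let $(\alpha,\beta)$ be the minimizer, and let $\nu$ be the largest eigenvalue of $B=B(\alpha,\beta)$. Then $\nu\ge\mu$ and
$$e^\nu+\psi(N+2\beta)<e^\mu+\psi(N+3\sqrt M).$$
It follows that $M'-M=2\beta>3\sqrt M$. It also follows that
$$\nu-\mu\le e^\nu-e^\mu\le\psi(N)-1=O(1/M).$$

The quadratic form $q(u)=\nu\|u\|^2-\langle u,Bu\rangle$ is positive semidefinite. Testing it with $v-\zeta e_2=(1,0,\zeta)$ gives
$$0\le\nu-\lambda'\le q(v-\zeta e_2)\le2(\nu-\mu)\|v\|^2+2\zeta^2(\nu+W)=O(M^{-1}\ln M).$$
This proves (4.1).

**Step 4.** We prove (i). By (4.1), there is $M_0>1$ such that
$$|\lambda'-\lambda|\le M^{-1/4}-M'^{-1/4}\qquad(M>M_0,\ 1\le\lambda\le3),$$
because the right side is at least a constant multiple of $M^{-3/4}$. Hence the relatively open set
$$U=\{\Theta\in\mathcal A\mid M>M_0,\ |\lambda-2|<1-M^{-1/4}\}$$
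is mapped into itself by $\Pi_2$ and by $\Pi_1\Pi_2$.

Choose $\Theta^0=\Pi_2\Theta^0\in U$ with $\lambda=2$, and begin with $C_1$. Then $M$, $W$ and $N$ tend to infinity, and $\lambda$ converges to some $\lambda_\infty>1$. The eigenvector $(1,\lambda/b)$ belonging to $\lambda$ tends to $(1,0)$. Thus
$$X^{2k}\to e^{\lambda_\infty}E_{11}+E_{44}\ne\hat X .$$
The odd iterates have the same limit, by (2.2) and Lemma 2.5(i).

**Step 5.** We prove (ii). Add a sixth row and column. Choose a basis $A_1,A_2$ of $C_1^\perp$ and a basis $A_3,A_4,A_5$ of $C_2^\perp$. Consider the hyperplanes
$$X_{66}=1,\qquad\langle A_j\oplus0,X\rangle+X_{66}=1\quad(j=1,\dots,5).$$
Start at $\exp(\Theta^0\oplus0)$. The solution is $\hat X\oplus1$. Every iterate has the form $\exp(\Theta\oplus t)$ with $\Theta\in\mathcal A$. A step for a hyperplane depends only on the current iterate.

Let group $i$ consist of the hyperplane $X_{66}=1$ and those coming from $C_i^\perp$. Its intersection contains a positive definite matrix. By Theorem 3.2(ii), applied to the Bregman distance from the current iterate, cycling through group $i$ drives $\Theta\oplus t$ to $\Pi_i\Theta\oplus0$.

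Suppose that $\Theta\in U$. Since $\Pi_1$ is continuous and $U$ is open, a finite positive number of cycles through group $2$ leads to a point $\tilde\Theta$ with $\Pi_1\tilde\Theta\in U$. A finite positive number of cycles through group $1$ then leads back into $U$.

Repeating this defines a fair control. Infinitely many of its iterates have an eigenvalue greater than $e$, whereas the eigenvalues of the solution are $0$ and $1$. □

In both examples **Q1**, **Q2**, **A1** and **A3** hold. So **A2** cannot be deleted from Theorem 3.1, and **Q2** and **A3** alone do not suffice in Theorem 3.2(i). In Theorem 3.2(ii), the first example shows that two exceptional sets cannot be allowed. The second shows that almost cyclic control cannot be replaced by fair control, even when there is no exceptional set. We do not claim that **A2** is necessary for each individual function $f$.

## References

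[1] I. Amemiya, T. Ando: Convergence of random products of contractions in Hilbert space, Acta Scientiarum Mathematicarum (Szeged) 26 (1965) 239–244.

[2] H. H. Bauschke, J. M. Borwein: Legendre functions and the method of random Bregman projections, Journal of Convex Analysis 4 (1997) 27–67.

[3] H. H. Bauschke, A. S. Lewis: Dykstra's algorithm with Bregman projections: a convergence proof, Optimization 48 (2000) 409–427.

[4] J. P. Boyle, R. L. Dykstra: A method for finding projections onto the intersection of convex sets in Hilbert spaces, Lecture Notes in Statistics 37, Springer (1986) 28–47.

[5] L. M. Bregman: The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, USSR Computational Mathematics and Mathematical Physics 7 (1967) 200–217.

[6] L. M. Bregman, Y. Censor, S. Reich: Dykstra's algorithm as the nonlinear extension of Bregman's optimization method, Journal of Convex Analysis 6 (1999) 319–333.

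[7] A. Brøndsted, R. T. Rockafellar: On the subdifferentiability of convex functions, Proceedings of the American Mathematical Society 16 (1965) 605–611.

[8] Y. Censor, S. Reich: The Dykstra algorithm with Bregman projections, Communications in Applied Analysis 2 (1998) 407–419.

[9] R. L. Dykstra: An algorithm for restricted least squares regression, Journal of the American Statistical Association 78 (1983) 837–842.

[10] R. L. Dykstra: An iterative procedure for obtaining I-projections onto the intersection of convex sets, The Annals of Probability 13 (1985) 975–984.

[11] A. J. Hoffman: On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49 (1952) 263–265.

[12] H. Hundal, F. Deutsch: Two generalizations of Dykstra's cyclic projections algorithm, Mathematical Programming 77 (1997) 335–355.

[13] Z. Ji: Classical and quantum iterative optimization algorithms based on matrix Legendre-Bregman projections, arXiv:2209.14185 (2022).

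[14] K. C. Kiwiel: Free-steering relaxation methods for problems with strictly convex costs and linear constraints, Mathematics of Operations Research 22 (1997) 326–349.

[15] A. S. Lewis: Convex analysis on the Hermitian matrices, SIAM Journal on Optimization 6 (1996) 164–177.

[16] E. Pauwels: On the nature of Bregman functions, arXiv:2302.02689 (2023).

[17] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton, 1970.

[18] P. Tseng: Dual coordinate ascent methods for non-strictly convex minimization, Mathematical Programming 59 (1993) 231–247.

[19] P. Tseng, D. P. Bertsekas: Relaxation methods for problems with strictly convex costs and linear constraints, Mathematics of Operations Research 16 (1991) 462–481.

[20] S. Weis, A. Knauf: Entropy distance: new quantum phenomena, Journal of Mathematical Physics 53 (2012) 102206.

[21] W. E. Winkler: On Dykstra's iterative fitting procedure, The Annals of Probability 18 (1990) 1410–1415.
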